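# On the Bias–Variance Trade-off of Mixup for Overparameterized Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains on convex combinations of examples, with weights drawn from $\mathrm{Beta}(\alpha,\alpha)$. The paper that introduced it left open where the best $\alpha$ lies and how it depends on model capacity. We answer this question in fixed dimension $d$ for two nonparametric model classes. For piecewise constant predictors with $p$ cells and $N$ samples, we give necessary and sufficient conditions on $(\alpha,p)$ for consistency. Mixup can be consistent for every growing $p=o(N^{2d/(d-1)})$, although it fits the noisy labels when $p$ is polynomially larger than $N$. In that regime we find the excess risk to first order. For example, if $p=N^\beta$ with $1<\beta\le2$ and $\alpha\to0$, it is
$$(1+o(1))\Big(B\alpha^2+V\frac{\alpha/d}{N^{\alpha/d}-1}\Big)$$
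for explicit constants $B,V$, so the best choice is $\alpha\sim d\log\log N/\log N$. When $d+1$ examples are mixed, the minimizer over all measurable functions is consistent exactly when $\alpha\to0$, and it attains the same optimal risk at $\alpha\sim\log\log N/\log N$.

## 1 Introduction

Mixup (Zhang et al., 2018) is a standard way to regularize large classifiers. It replaces each training example by a convex combination of two examples and of their labels. Its one parameter $\alpha$ determines how far the mixed examples tend to lie from the original ones.

The choice of $\alpha$ is a trade-off. Suppose, for instance, that a class is most likely in the middle of the input space. Segments that cross the middle carry labels from their endpoints, so strong mixing underestimates the class there. Weak mixing avoids this error, but leaves the model exposed to the noise in individual labels.

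Zhang et al. observed such a trade-off in their experiments. In their closing discussion they note that there is no theory for its "sweet spot", and they raise the role of model capacity. They also remark that Mixup reduces to empirical risk minimization (ERM) as $\alpha\to0$. This suggests a dilemma for models that can memorize their data: a fixed $\alpha$ is biased, while a vanishing $\alpha$ seems to give up the regularization. We address the following question:

> *For which mixing strengths and model sizes does Mixup learn the true class probabilities, and which mixing strength is best?*

### 1.1 Main Contributions and Outline

Sections 2 and 3 define the risk and two training procedures. The first is ordinary Mixup over a grid of adjustable size. The second is $d$-Mixup, which mixes $d+1$ points, over all measurable functions.

In Section 4 we characterize consistency on the grid (Theorem 4.1), compute the bias and the variance with their constants (Theorem 4.2), and find the optimal $\alpha$ (Corollary 4.3). We then settle consistency and the optimal $\alpha$ for $d$-Mixup (Theorem 4.4).

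We build on an idea of Chidambaram and Ge (2024): *mixing determines the predictor away from the training points*, through a formula obtained by changing variables from mixing weights to inputs. We apply this idea separately at each scale of the weights. For tiny $\alpha$, almost all of the loss lies on a set of negligible volume near the data. A test point is governed by the remainder, however small its mass. This resolves the dilemma above.

### 1.2 Related Work

**Mixup-optimal predictors.** Chidambaram et al. (2022) derived a closed form for the locally optimal Mixup prediction. Chidambaram and Ge (2024) introduced $d$-Mixup to separate training-time calibration from temperature scaling. With uniform weights, a restricted set of tuples and a balance assumption, they bound its KL error by a constant. Lemma 3.1 is a version of their optimality lemma, and two of our lower bounds follow their use of neighborhoods of individual training points. Neither work studies consistency or the optimal $\alpha$.

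**Bias and regularization in Mixup.** Guo et al. (2019) and Liu et al. (2023) show that mixed labels can conflict with true ones. Zhang et al. (2021) and Carratino et al. (2022) interpret the loss as a regularized empirical risk. Oh and Yun (2023) bound the sample complexity of Mixup for linear classifiers on Gaussian data. We know of no earlier nonparametric consistency criterion or excess risk formula for Mixup.

**Consistent interpolation.** The Hilbert estimate, which weights $Y_i$ by $|z-X_i|^{-d}$, interpolates and is consistent (Devroye et al., 1998). Mitra and Sire (2021) show that its risk is asymptotic to the noise variance divided by $\log N$. Barzilai et al. (2025) show that other fixed exponents are inconsistent. We find that Mixup acts like a direction-dependent kernel with exponent $d-\alpha$, so Theorem 4.2 describes a critical window around the Hilbert exponent. Singular kernels with a tuned bandwidth have polynomial rates (Belkin et al., 2019); our lower bounds show that tuning $\alpha$ does not achieve this. Interpolation on a single triangulation is nearly optimal for large $d$ (Belkin et al., 2018), whereas $d$-Mixup averages over all simplices and can be consistent in every dimension.

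## 2 Theoretical Preliminaries

**Notation.** Let $\Omega=[0,1]^d$ with $d\ge2$ fixed. We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has density $f$ on $\Omega$ and $Y\in\mathbb R^k$ is a one-hot label. Write
$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2=1-|\eta|^2,\qquad L=\log N.$$
We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\xi\|=\int_\Omega|\xi|_1$.

Parameters may depend on $N$, and limits may be taken along any subsequence of sample sizes. We assume $0<\alpha\le\bar\alpha$ for an arbitrary fixed $\bar\alpha$, except where $\alpha=0$ is explicitly allowed. Constants $c,C>0$ do not depend on $N$ or $\alpha$.

**Risk.** We evaluate a learned probability predictor $g$ by its excess Brier risk
$$R=\mathbb E\int_\Omega|g-\eta|^2f,$$
and call it *consistent* if $R\to0$. The Brier risk of $\eta$ itself is $V=\int\sigma^2f$. Our consistency results hold for every density $f$ and every $\eta$. For lower bounds and exact rates we use the following condition.

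**Definition 2.1 (Nondegenerate Distribution).** A distribution is *nondegenerate* if:

1. $f$ and $\eta$ are Lipschitz on $\Omega$, and $f$ and $\sigma^2$ are positive on $\Omega$.
2. For some class $y$ and affine function $a$, the function $\eta^y-a$ is nonconstant and attains its maximum at an interior point of $\Omega$.

A condition like the second is needed because Mixup has no bias when $\eta$ is affine.

## 3 Training Approaches

Draw distinct indices $i_0,\dots,i_m$ uniformly, and draw weights $(t_0,\dots,t_m)\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. The Mixup loss is the expected cross-entropy of $g(\sum_jt_jX_{i_j})$ against $\sum_jt_jY_{i_j}$. Ordinary Mixup is the case $m=1$.

By symmetry we may sort the weights. With $t_0=1-\sum_{j\ge1}t_j$, define
$$T=\{t\in\mathbb R^m:t_0\ge t_1\ge\dots\ge t_m>0\},\qquad w(t)=\prod_{j=0}^mt_j^{\alpha-1},\qquad w(E)=\int_Ew.$$
We call $X_{i_0}$ the *anchor* of the tuple. For $E\subset T$, define an $\mathbb R^k$-valued measure on $\Omega$ by
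$$\Xi_E=\operatorname*{avg}_{i_0,\dots,i_m}\int_E\Big(\sum_jt_jY_{i_j}\Big)\,\delta_{\sum_jt_jX_{i_j}}\,w(t)\,dt.$$

### 3.1 Grid Mixup

Take $m=1$ and divide $\Omega$ into $p=h^{-d}$ cubes of side $h$. We minimize the loss over predictors that are constant on each cube. Let $Q_z$ be the cube containing $z$, and set $\xi_E(z)=\Xi_E(Q_z)/h^d$.

### 3.2 $d$-Mixup

Take $m=d$ and minimize over all measurable predictors. Almost surely every tuple spans a full-dimensional simplex, so $\Xi_E$ has a density $\xi_E$. A simplex containing $z$ contributes its barycentric label at $z$, with weight proportional to $w(t)$ divided by its volume.

In both settings, write $S_E=|\xi_E|_1$.

**Lemma 3.1 (Optimality Lemma).** *Every minimizer satisfies $g=\xi_T/S_T$ almost everywhere on $\{S_T>0\}$.*

Indeed, the loss is a positive multiple of $-\int\sum_y\xi_T^y\log g^y$, which can be minimized pointwise. Where $S_T=0$ the loss leaves $g$ free, and we take $g$ to be uniform. None of our upper bounds depends on this convention. For $d$-Mixup the formula also makes sense at $\alpha=0$, where it gives the limit of the minimizers as $\alpha\downarrow0$.

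## 4 Main Theoretical Results

We begin with an exact calculation and then state the theorems. Complete proofs are in Appendix A.

### 4.1 Warm-Up: Vanishing Mixup on the Line

For this subsection only, let $d=m=1$. Suppose $N_-$ inputs lie to the left of $z$ and $N_+$ lie to its right. A pair $X_i<z<X_j$ produces $z$ with weight $\lambda=(X_j-z)/(X_j-X_i)$ on $X_i$. At $\alpha=0$ it contributes
$$\frac{\lambda Y_i+(1-\lambda)Y_j}{\lambda(1-\lambda)(X_j-X_i)}=\frac{Y_i}{z-X_i}+\frac{Y_j}{X_j-z}.$$
Summing over pairs gives
$$g(z)\propto N_+\sum_{X_i<z}\frac{Y_i}{z-X_i}+N_-\sum_{X_j>z}\frac{Y_j}{X_j-z}.$$
This is the Hilbert estimate with its two sides reweighted. The Mixup loss converges to the empirical risk, but its minimizer converges to one particular interpolator, in which every dyadic scale from $1/N$ to $1$ has comparable weight.

### 4.2 When Is Mixup Consistent?

**Theorem 4.1.** *For grid Mixup, consider the conditions*

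1. *$\alpha\to0$ and $p\to\infty$;*
2. *$p=o(N^{2d/(d-1)})$;*
3. *$\alpha\log N+|\log(p/N)|\to\infty$.*

*If all three hold, then $R\to0$ for every distribution with a density on $\Omega$. If any of them fails, then $\limsup R>0$ for every nondegenerate distribution.*

ERM on the same grid needs $p=o(N)$. Condition 3 describes double descent: for vanishing $\alpha$ the limiting risk has a peak at $p\asymp N$, and the peak disappears exactly when $\alpha\log N\to\infty$.

**Proof Sketch.** Mixed points with weight near $s$ lie within $O(s)$ of $N$ anchors, on $N^2$ segments of length $O(s)$. They cover a constant fraction of a fine grid once $s$ reaches
$$\rho=\max\{N^{-1/d},\,(N^2h^{d-1})^{-1}\}.$$
Scales well below $\rho$ miss most test points. Scales well above $\rho$ concentrate around their means. The scales in between have little mass relative to those above.

### 4.3 The Exact Trade-off

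For fixed weights $t$, let $f_t$ be the density of a mixed input formed from independent examples. Let $q_t(z)$ be $f_t(z)$ times the conditional mean of its label, and put $r_t=q_t-\eta f_t$. Taking $m=1$, define
$$b(z)=\frac1{f(z)}\int_0^{1/2}\frac{r_t(z)}{t(1-t)}\,dt,\qquad B=\int_\Omega|b|^2f.$$
For nondegenerate distributions, $0<B<\infty$ by Lemma A.1. Let $\beta_0=(2d-1)/(d-1)$.

**Theorem 4.2.** *Consider grid Mixup on a nondegenerate distribution, with $p=N^{\beta+o(1)}$, $1<\beta<2d/(d-1)$ and $\beta\ne\beta_0$. Set $\nu=d$ if $\beta<\beta_0$ and $\nu=1$ otherwise. For every sequence $\alpha\to0$, the training error $\mathbb E|g(X_1)-Y_1|^2$ tends to zero, and*
$$R=(1+o(1))\Big(B\alpha^2+V\frac{\alpha/\nu}{\rho^{-\alpha}-1}\Big).$$

For $\beta<\beta_0$ we have $\rho=N^{-1/d}$ for large $N$, which gives the formula in the abstract. In that range, $R\sim V/\log N$ whenever $\alpha=o(1/\log N)$.

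**Proof Sketch.** The bias comes from weights of constant order. The variance comes from the rare event that one nearby label receives a constant share of the prediction. For $\beta<\beta_0$ that label arrives along many segments, and for $\beta>\beta_0$ along a single one. In both cases the dependence on direction integrates out.

Call a sequence $\alpha$ *optimal* if its risk divided by $\inf_{0<\alpha'\le\bar\alpha}R(\alpha')$ tends to one.

**Corollary 4.3 (The Sweet Spot).** *With the distribution and $p$ as in Theorem 4.2, let*
$$\alpha_*=\frac{\log\log N}{\log(1/\rho)}.$$
*Then $\inf_\alpha R\sim B\alpha_*^2$, the sequence $\alpha_*$ is optimal, and every optimal sequence satisfies $\alpha\sim\alpha_*$.*

Thus $\alpha_*\sim d\log\log N/\log N$ throughout $1<\beta<\beta_0$. Larger models need stronger mixing: for $\beta>\beta_0$ the factor $d$ becomes $d/(2d-\beta(d-1))$. To first order, the optimum does not depend on the distribution.

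### 4.4 Removing the Capacity Constraint

Condition 2 of Theorem 4.1 arises because segments have no volume. Mixing $d+1$ points removes it.

**Theorem 4.4.** *Consider $d$-Mixup with $0\le\alpha\le\bar\alpha$.*

1. *If $\alpha\to0$, then $R\to0$ for every distribution with a density on $\Omega$. Otherwise $\limsup R>0$ for every nondegenerate distribution.*
2. *If $\alpha<1$, then almost surely $g(z)\to Y_i$ as $z\to X_i$ within the convex hull of the inputs, outside a null set of $z$.*
3. *For nondegenerate distributions, $\inf_\alpha R\sim d^2B(\log\log N/\log N)^2$, and every optimal sequence satisfies $\alpha\sim\log\log N/\log N$.*

**Proof Sketch.** There is now one scale for each of the $d$ smaller weights. A single quantity bounds both the volume covered at a given vector of scales and the inverse of the relative variance there. Only a small share of the scale vectors is neither negligible in volume nor concentrated.

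**Remark 4.5.** At $\alpha=0$ we obtain a consistent interpolating rule that has no tuning parameter and is invariant under invertible affine maps. The Hilbert estimate is not affine invariant. The consistency theorem for the affine invariant neighbor rule of Biau et al. (2012) allows unbounded support, but needs a tuned number of neighbors and an almost everywhere continuous $\eta$.

## 5 Conclusion

For the predictors studied here, Mixup overfits benignly when $\alpha$ vanishes, and its best mixing strength has order $\log\log N/\log N$. The results are asymptotic in fixed dimension and concern exact minimizers. They do not describe the implicit bias of neural network training, and the risk formula omits the transition exponent $\beta_0$. Whether trained networks follow the same trade-off remains open.

## References

- D. Barzilai, G. Kornowski, O. Shamir (2025). Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480.
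- M. Belkin, D. Hsu, P. Mitra (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*.
- M. Belkin, A. Rakhlin, A. Tsybakov (2019). Does data interpolation contradict statistical optimality? *AISTATS*.
- G. Biau, L. Devroye, V. Dujmović, A. Krzyżak (2012). An affine invariant $k$-nearest neighbor regression estimate. *J. Multivariate Anal.*
- L. Carratino, M. Cissé, R. Jenatton, J.-P. Vert (2022). On Mixup regularization. *JMLR*.
- M. Chidambaram, R. Ge (2024). On the limitations of temperature scaling for distributions with overlaps. *ICLR*.
- M. Chidambaram, X. Wang, Y. Hu, C. Wu, R. Ge (2022). Towards understanding the data dependency of Mixup-style training. *ICLR*.
- L. Devroye, L. Györfi (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.
- L. Devroye, L. Györfi, A. Krzyżak (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.*
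- H. Guo, Y. Mao, R. Zhang (2019). MixUp as locally linear out-of-manifold regularization. *AAAI*.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Z. Liu, Z. Wang, H. Guo, Y. Mao (2023). Over-training with Mixup may hurt generalization. *ICLR*.
- P. Mitra, C. Sire (2021). AI without networks. arXiv:2106.03354.
- J. Oh, C. Yun (2023). Provable benefit of Mixup for finding optimal decision boundaries. *ICML*.
- H. Zhang, M. Cissé, Y. Dauphin, D. Lopez-Paz (2018). mixup: Beyond empirical risk minimization. *ICLR*.
- L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, J. Zou (2021). How does Mixup help with robustness and generalization? *ICLR*.

## A Full Proofs

### A.1 Common Lemmas

We prove consistency through $L_1$ convergence of densities, in the manner of Devroye and Györfi (1985). If $\xi,\psi$ are nonnegative vectors and $g$ is a probability vector with $|\xi|_1g=\xi$, the triangle inequality gives
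$$\big||\psi|_1g-\psi\big|_1\le2|\xi-\psi|_1.\tag{A.1}$$
We also use $|g-g'|^2\le|g-g'|_1\le2$ for probability vectors.

Where $S_T(z)>0$, we have $g(z)=\sum_iW_iY_i$ for convex weights $W_i$ that depend only on the inputs. Labels are conditionally independent, so for nondegenerate distributions
$$\mathbb E\big[|g(z)-\eta(z)|^2\mid X_1,\dots,X_N\big]\ge c\sum_iW_i^2.\tag{A.2}$$

**Lemma A.1.** *For every density, $\|q_t-f\eta\|\to0$ as $t_1\to0$. For nondegenerate distributions:*

1. *$f_t\le C$ and $|r_t|\le Ct_1$. Also $|f_t(z)-f(z)|\le Ct_1$ if $\operatorname{dist}(z,\partial\Omega)\ge Ct_1$.*
2. *$q_t(z)$ is continuous on $\overline T\times\operatorname{int}\Omega$.*
3. *For some class $y$ and interior point $z_0$, we have $r_t^y(z_0)<0$ for all $t\in T$.*

*In particular, $b$ is bounded and continuous in the interior, and $B>0$.*

*Proof.* Extend $f$ and $f\eta$ by zero, and let $x_t=(z-\sum_{j\ge1}t_jX_j)/t_0$. Then
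$$q_t(z)=t_0^{-d}\,\mathbb E\Big[f(x_t)\Big(t_0\eta(x_t)+\sum_{j\ge1}t_j\eta(X_j)\Big)\Big],\qquad f_t(z)=t_0^{-d}\,\mathbb Ef(x_t).$$
The first claim follows from continuity of translations and dilations in $L_1$. Item 1 follows from $|x_t-z|\le Ct_1$. Item 2 follows by dominated convergence, since $x_t\notin\partial\Omega$ almost surely.

For item 3, let $u=\eta^y-a$ be as in Definition 2.1. Since $\operatorname{int}\Omega$ is connected, some interior maximizer $z_0$ of $u$ is a limit of non-maximizers. The affine function cancels in $r_t$, so
$$r_t^y(z_0)=t_0^{-d}\,\mathbb E\Big[f(x_t)\Big(t_0u(x_t)+\sum_{j\ge1}t_ju(X_j)-u(z_0)\Big)\Big].$$
The integrand is nonpositive. It is negative when all $X_j$ are near $z_0$ and $u(X_1)<u(z_0)$, which has positive probability. ∎

**Blocks.** For $1\ge s_1\ge\dots\ge s_m>0$, let $E_s=T\cap\prod_j(s_j,2s_j]$ and $a_s=(s_1\cdots s_m)^\alpha$. On this block $w\le Ca_s/\prod_js_j$, so $w(E_s)\le Ca_s$. For grid Mixup, define
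$$M(s)=\min\{Ns^d,\ N^2h^{d-1}s\}.$$
For $d$-Mixup, define
$$M(s)=\min_{1\le j\le d}M_j(s),\qquad M_j(s)=N^js_1\cdots s_{j-1}s_j^{\,d-j+1}.$$

**Truncation.** Given $A\ge1$ and $\delta\in(0,1]$, call a tuple *retained* if $f\le A$ at all its inputs and, for $d$-Mixup, $|\det(X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0})|\ge\delta$. Write $\xi'_E,S'_E$ for the contributions of retained tuples.

The determinant is a product of $d$ distances, each from one input to the affine hull of its predecessors. Hence a tuple is discarded with probability
$$\Delta\le(m+1)\Pr(f(X)>A)+C_A\delta^{1/d}.$$
For grid Mixup we set $\delta=1$, and the last term is absent. When $f$ is bounded we take $A=\sup f$.

**Lemma A.2.** *For grid Mixup, $\operatorname{Var}\xi'_{E_s}(z)\le C_Aa_s^2/M(s)$ for every $z$. For $d$-Mixup, $\int_\Omega\operatorname{Var}\xi'_{E_s}\le C_Aa_s^2/(\delta M(s))$. Here the variance of a vector is the sum of its coordinate variances.*

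*Proof.* Write $S'_{E_s}(z)$ as the average over tuples of a kernel $H(X_0,\dots,X_m)\ge0$. This kernel dominates the kernel of each coordinate of $\xi'_{E_s}(z)$. For $P\subset\{0,\dots,m\}$, let $H_P=\mathbb E[H\mid X_j,\,j\in P]$.

Two random tuples share $l$ indices with probability $O(N^{-l})$. Conditioning on the shared examples and applying Cauchy–Schwarz gives the usual bound (Hoeffding, 1948)
$$\operatorname{Var}\xi'_{E_s}(z)\le C\sum_{P\ne\emptyset}N^{-|P|}\,\mathbb EH_P^2.\tag{A.3}$$
Below, constants may depend on $A$. If $0\notin P$, integrating over the anchor gives $H_P\le Ca_s$, because $t_0\ge1/(m+1)$. These terms contribute at most $Ca_s^2/N\le Ca_s^2/M(s)$. Likewise $\mathbb EH\le Ca_s$, and therefore $\mathbb EH_P^2\le Ca_s\sup H_P$ for every $P$.

*Grid Mixup.* Integrating over the partner gives $H_{\{0\}}\le Ca_ss^{-d}$. The values of $t$ that place a mixed point in $Q_z$ form an interval of length at most $\sqrt d\,h/|X_0-X_1|$. Thus
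$$H\le\frac{Ca_sh^{1-d}}{s\,|X_0-X_1|}.$$
Change variables from the anchor to the mixed point $z'$, and use $|X_0-X_1|\ge|z'-X_1|$. Since $|z'-x|^{-1}$ is integrable over $\Omega$, we get $\mathbb E[H/|X_0-X_1|]\le Ca_s$. So $\mathbb EH^2\le Ca_s^2h^{1-d}/s$, and (A.3) gives the claim.

*$d$-Mixup.* All bounds here are for almost every $z$. If $P$ contains every position, then
$$H_P\le\frac{Ca_s}{\delta\prod_ls_l}=\frac{Ca_sN^d}{\delta M_d}.$$
Otherwise, suppose $0\in P$ and let $j$ be the first missing position, so that $|P|\ge j$. Retention implies that the vectors $X_l-X_0$ for $1\le l<j$ span a parallelepiped of $(j-1)$-volume at least $c\delta$. Keep only this restriction and $f(X_j)\le A$.

For fixed $t$, integrating over $X_j$ gives the mixed point a density at most $As_j^{-d}$. This density vanishes at $z$ unless
$$\Big|z-X_0-\sum_{1\le l<j}t_l(X_l-X_0)\Big|\le Cs_j.$$
The vectors $(t_1,\dots,t_{j-1})$ that satisfy this have volume at most $Cs_j^{j-1}/\delta$. Integrating over $t$ gives
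$$H_P\le\frac{Ca_s}{\delta\,s_1\cdots s_{j-1}s_j^{d-j+1}}=\frac{Ca_sN^j}{\delta M_j}.$$
Substituting in (A.3) finishes the proof. ∎

By the triangle inequality, any disjoint union $G$ of blocks satisfies
$$\mathbb E\|\xi_G-\mathbb E\xi_G\|\le C_A\sum_{E_s\subset G}\frac{a_s}{\sqrt{\delta M(s)}}+2\Delta\,w(G),\tag{A.4}$$
where the sum runs over the blocks of that union.

**Lemma A.3.** *Partition $T$ into sets $G,F,I$, and in the grid case assume $h\to0$. Suppose that each of*
$$\mathbb E\|\xi_G-\mathbb E\xi_G\|,\qquad w(F),\qquad w(G\cap\{t_1>\theta\})\quad(\theta>0\text{ fixed})$$
*is $o(w(G))$. If $\{S_I>0\}$ always has volume at most $v$, then*
$$R\le o(1)+2\sup_{\operatorname{vol}(U)\le v}\int_Uf.$$

*Proof.* The mean $\mathbb E\xi_G$ is $\int_Gq_tw\,dt$, averaged over cells in the grid case. Cell averaging is an $L_1$ contraction that converges strongly to the identity. Also $\|\xi_F\|=w(F)$. Lemma A.1 now gives $\mathbb E\|\xi_{G\cup F}/w(G)-f\eta\|\to0$. Apply (A.1) on $\{S_I=0\}$. ∎

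**Lemma A.4.** *Suppose the distribution is nondegenerate and $\alpha\to\alpha_\infty>0$. In the grid case, assume also that $h\to0$ and $N^2h^{d-1}\to\infty$. Then $\liminf R>0$.*

*Proof.* Uniformly for $\alpha$ near $\alpha_\infty$, finitely many dyadic blocks carry all but an arbitrarily small part of $w(T)$. Each fixed block has $M(s)\to\infty$. By (A.4), with $\delta$ arbitrarily small in the $d$-Mixup case, $\xi_T$ converges in mean $L_1$ to $\psi=\int_Tq_tw\,dt$ evaluated at $\alpha_\infty$.

By Lemma A.1, $\psi-\eta|\psi|_1$ is continuous and nonzero near $z_0$. By (A.1), $g$ converges in measure there to $\psi/|\psi|_1\ne\eta$. ∎

### A.2 Proof of Theorem 4.1

**Sufficiency.** Condition 2 says $N^2h^{d-1}\to\infty$, so $\rho\to0$. Passing to subsequences, we may assume that $Nh^d$ converges in $[0,\infty]$. In each case we verify Lemma A.3, letting $A\to\infty$ after $N\to\infty$. We use $t^{\alpha-1}\le w(t)\le2t^{\alpha-1}$, valid for $\alpha\le1$. In particular, $w((\theta,1/2])$ is bounded for each fixed $\theta$.

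If $Nh^d\to\infty$, take $G=T$, so $w(G)\to\infty$. The retained kernel satisfies $H\le w(T)h^{-d}$ and $\mathbb EH\le C_Aw(T)$. As in (A.3), the variance is at most $C_Aw(T)^2/(Nh^d)$, and Lemma A.3 applies.

Otherwise take $G=(\rho,1/2]$. Since $\alpha,\rho\to0$, we have $w(G)\to\infty$. Moreover $M(\rho)=1$ and $M(2^l\rho)\ge2^l$, so the sum in (A.4) is bounded. It remains to choose $F$ and $I$.

- If $Nh^d$ has a positive finite limit, then eventually $\rho=N^{-1/d}$, and condition 3 gives $\rho^\alpha\to0$. Take $F=(0,\rho]$ and $I=\emptyset$. Then $w(F)\le2\rho^\alpha/\alpha=o(w(G))$.
- If $Nh^d\to0$, then $h/\rho\to0$. Fix a small $\theta>0$, and take $F=(\theta\rho,\rho]$ and $I=(0,\theta\rho]$. Then $w(F)\le2\log(1/\theta)$. Counting cells near anchors, or along segments, gives
$$\operatorname{vol}\{S_I>0\}\le CM(\theta\rho+h)\le C(\theta+h/\rho).$$
Apply Lemma A.3 and let $\theta\to0$.

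**Necessity.** We again pass to subsequences. If $p$ is bounded, the risk is bounded below because $\eta$ is continuous and nonconstant.

Suppose $N^2h^{d-1}$ is bounded. Bounding the volume of a cone with apex $x$ gives
$$\Pr\big([x,X]\cap Q_z\ne\emptyset\big)\le C\big(h/|x-z|\big)^{d-1}.\tag{A.5}$$
Integrating over $x$ shows that the expected number of segments meeting $Q_z$ is bounded. So with probability at least $1/2$, boundedly many segments meet it. On this event either $g(z)$ is uniform or $\sum_iW_i^2\ge c$. Since $\eta$ is not identically uniform, (A.2) bounds $R$ below.

If $p\to\infty$ and condition 2 holds but $\alpha\not\to0$, apply Lemma A.4.

Finally, suppose $Nh^d\asymp1$ and $\alpha L\le C$. With probability at least $c$, some input lies in the central subcube of $Q_z$ of side $h/2$. Every mixed point anchored there with $t<h/4$ stays in $Q_z$. The coefficient of that input's label in $\xi_T(z)$ is therefore at least
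$$\frac{(h/4)^\alpha}{2\alpha Nh^d}\ge\frac c\alpha.$$
Since $\mathbb ES_T(z)\le C/\alpha$, Markov's inequality gives $\max_iW_i\ge c'$ with probability at least $c/2$. Apply (A.2). ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

Put
$$\kappa=\frac{\alpha/\nu}{\rho^{-\alpha}-1},\qquad\varepsilon=\alpha^2+\kappa,\qquad\tau=\rho\,\varepsilon^{2/(3\nu)},\qquad\ell=\rho\,\varepsilon^{1/\nu}.$$
We have $\log(1/\rho)\asymp L$, $\varepsilon\to0$ and $\varepsilon\ge c/L^2$. Consequently any polynomially small quantity is $o(\varepsilon^2)$; this includes $\tau$ and $h/\ell$. Since $\varepsilon\ge\alpha^2$, we have $\ell^\alpha\sim\rho^\alpha$. Since $\beta\ne\beta_0$, we have $M(\tau)=\varepsilon^{2/3}$ for large $N$.

Let $G=(\tau,1/2]$, $I=(0,\tau]$ and $D=w(G)$. Then $D=(1-\tau^\alpha)/\alpha+O(1)\to\infty$. As $\log\tau\sim\log\rho$, concavity of $1-e^{-x}$ gives $D\sim(1-\rho^\alpha)/\alpha$. Hence
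$$D^{-1}\sim\alpha+\nu\kappa,\qquad D^{-2}=\alpha^2+o(\varepsilon),\qquad\rho^\alpha/D\sim\nu\kappa.\tag{A.6}$$

We show that, for each interior $z$,
$$\mathbb E|g(z)-\eta(z)|^2=\alpha^2|b(z)|^2+\kappa\sigma^2(z)+o(\varepsilon).\tag{A.7}$$
The same estimates bound the left side by $C\varepsilon$ uniformly over $z$ at distance at least $\varepsilon^2$ from $\partial\Omega$. The remaining points have volume $O(\varepsilon^2)$, so the risk formula follows by dominated convergence. We now fix $z$ and often omit it from the notation.

**Step 1: the bias.** By Lemma A.2 and (A.6),
$$\operatorname{Var}(\xi_G/D)\le\frac C{D^2}\Big(\sum_{l\ge0}\frac{(2^l\tau)^\alpha}{\sqrt{2^lM(\tau)}}\Big)^2\le C\kappa^2\varepsilon^{-2/3}\le C\varepsilon^{4/3}.$$
Weights $t>c\varepsilon^2$ have mass $O(\log(1/\varepsilon))=o(D)$. Lemma A.1 therefore gives $\mathbb ES_G/D=f(z)+o(1)$. By Chebyshev's inequality, for each fixed $\theta>0$,
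$$\Pr\big(|S_G/(Df(z))-1|>\theta\big)=o(\varepsilon).\tag{A.8}$$

The mean of $\xi_G-\eta(z)S_G$ is the cell average of $\int_Gr_tw\,dt$, plus $O(hD)$. Since $|r_t|\le Ct$, it is bounded and tends to $f(z)b(z)$. Let $g_G=\xi_G/S_G$, taken to be uniform if $S_G=0$. Combining the mean, the variance and (A.8), and then letting $\theta\to0$, gives
$$\mathbb E|g_G-\eta-b/D|^2=o(\varepsilon).\tag{A.9}$$

**Step 2: at most one exceptional label.** We define a count $n$, depending only on the inputs, such that $S_I=0$ when $n=0$, only one anchor can contribute to $S_I$ when $n=1$, and
$$\Pr(n\ge1)=O(\varepsilon^{2/3}),\qquad\Pr(n\ge2)=O(\varepsilon^{4/3}).\tag{A.10}$$

If $\nu=d$, let $n$ count the inputs within $2\sqrt d\,\tau$ of $z$. Then (A.10) follows from $N\tau^d=\varepsilon^{2/3}$.

If $\nu=1$, say that $(i,j)$ *hits* if $(1-t)X_i+tX_j\in Q_z$ for some $t\in I$, and let $n$ count the hitting pairs. Given the partner $x'$, a hitting anchor has the form $z+s(z-x')+O(h)$ with $0\le s\le2\tau$. So the conditional probability of a hit is at most $C\tau h^{d-1}=C\varepsilon^{2/3}/N^2$, which proves the first bound. For the second there are three cases.

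- Two pairs have different anchors and are not reversals of each other. Then some anchor appears only once. Integrating it out first gives a total of $O(\varepsilon^{4/3})$.
- Both $(i,j)$ and $(j,i)$ hit. Then the partner is also within $C\tau$ of $z$, giving a total of $O(\varepsilon^{2/3}\tau^d)$.
- Two pairs share an anchor. With $r_0=hN^{1/(d-1)}$, (A.5) bounds the probability by
$$CN\int_\Omega\min\{1,(r_0/|x-z|)^{2d-2}\}\,dx\le CNr_0^dL=N^{\beta_0-\beta+o(1)}.$$

This proves (A.10). By (A.9), the event $n=0$ contributes $\alpha^2|b|^2+o(\varepsilon)$ to (A.7), and $\mathbb E[|g_G-\eta|^2;n=1]=o(\varepsilon)$. The event $n\ge2$ contributes $o(\varepsilon)$.

On $n=1$, let $X_i$ be the exceptional anchor and let $W=S_I/S_T$, with $0/0=0$. Then $|X_i-z|\le C\tau$ and
$$g-\eta=W(Y_i-\eta)+(1-W)(g_G-\eta)+O(\tau).$$
Given the inputs, $|Y_i-\eta(z)|^2$ has mean $\sigma^2(z)+O(\tau)$.

Let $\varphi(x)=x^2/(1+x)^2$, so that $W^2=\varphi(S_I/S_G)$ when $S_G>0$. The function $\varphi$ is increasing, and $\varphi(ax)\le a^2\varphi(x)$ for $a\ge1$. By (A.8), it remains to prove
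$$J:=\mathbb E\Big[\varphi\Big(\frac{S_I}{Df(z)}\Big);\,n=1\Big]=\kappa+o(\varepsilon).$$

**Step 3: the variance.** Pass to a subsequence on which $\kappa/\varepsilon\to c_0\in[0,1]$. We show that $J/\varepsilon\to c_0$. Let
$$H(x,x')=h^{-d}\int_0^\tau\mathbf 1\{(1-t)x+tx'\in Q_z\}\,w(t)\,dt.$$
If $|x-z|\ge2\sqrt d\,h$, the contributing values of $t|x-x'|$ are at least $|x-z|/2$ and lie in an interval of length at most $\sqrt d\,h$. Also $w(t)\le2\rho^\alpha/t$ on $I$, and $(1-t)x+tX$ has density at most $Ct^{-d}$. Therefore
$$H(x,x')\le\frac{C\rho^\alpha h^{1-d}}{|x-z|},\qquad\mathbb EH(x,X)\le\frac{C\rho^\alpha}{|x-z|^d}.\tag{A.11}$$

*Case $\nu=d$.* Condition on $X_1=x=z-\ell v$, so that $N\,dx=\varepsilon\,dv$. This anchor contributes
$$U=\frac1{ND}\operatorname*{avg}_{j\ne1}H(x,X_j)$$
to $S_I/D$. For $|v|\ge2\sqrt d\,h/\ell$, (A.6) and (A.11) give
$$\mathbb EU\le C|v|^{-d},\qquad\operatorname{Var}U\le\frac{C|v|^{-d-1}}{N^2h^{d-1}\ell}=o(1)\,|v|^{-d-1}.$$
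For fixed $v\ne0$, the substitution $t=\ell/s$ yields
$$\mathbb EU=\frac{\ell^\alpha}{\varepsilon D}\operatorname*{avg}_{z'\in Q_z}\int_{\ell/\tau}^\infty s^{d-1-\alpha}(1-\ell/s)^{\alpha-1}f\Big(x+s\frac{z'-x}\ell\Big)ds.$$
The integrand is bounded and has bounded support. So $U\to c_0d\,\Phi(v)$ in probability, where
$$\Phi(v)=\int_0^\infty s^{d-1}f(z+sv)\,ds.$$

For fixed $v$, the input $X_1$ is eventually counted by $n$, and with probability tending to one no other input is. Moreover $\mathbb E\varphi(U/f(z))\le\min\{1,C|v|^{-d-1}\}$. Dominated convergence gives
$$J/\varepsilon\to f(z)\int_{\mathbb R^d}\varphi\big(c_0d\,\Phi(v)/f(z)\big)\,dv.$$
The function $\Phi$ is homogeneous of degree $-d$, and its integral over the unit sphere is $\int f=1$. Since $\int_0^\infty\varphi(ar^{-d})r^{d-1}dr=a/d$, the limit equals $c_0$.

*Case $\nu=1$.* Pass to a further subsequence on which $(Q_z-z)/h$ converges to a unit cube $Q$. Fix $X_2=x'\ne z$ and let $\omega=(z-x')/|z-x'|$. Write
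$$X_1=x=z+\ell u\omega+h\zeta,\qquad\zeta\perp\omega,$$
so that $N^2dx=\varepsilon\,du\,d\zeta$. A hit requires $|\zeta|\le C$ and $u\ge-Ch/\ell$.

Let $\chi(\zeta)$ be the length of $Q\cap(\zeta+\mathbb R\omega)$, so $\int\chi=1$. For fixed $u>0$ and almost every $\zeta$, the segment from $x$ to $x'$ meets $Q_z$ in length $h(\chi(\zeta)+o(1))$. It does so at distance $(1+o(1))\ell u$ from $x$, hence at weights $t\asymp\ell=o(\tau)$. Thus
$$\frac{H(x,x')}{N(N-1)D}=\frac{\rho^\alpha(\chi(\zeta)+o(1))}{N^2h^{d-1}D\,\ell u}\longrightarrow\frac{c_0\chi(\zeta)}u.$$
By (A.11), the left side is at most $C/|u|$ for $|u|\ge1$.

With conditional probability tending to one, no other pair hits. Indeed, $X_2$ is eventually too far from $z$ to be a hitting anchor. By (A.5), another pair anchored at $X_1$ hits with probability at most $CN(h/(\ell u))^{d-1}$, which is polynomially small because $\beta>\beta_0$. All other anchors contribute $O(\varepsilon^{2/3})$.

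Dominated convergence and $\int_0^\infty\varphi(a/u)\,du=a$ now give
$$J/\varepsilon\to\int_\Omega f(x')\,f(z)\int_{\omega^\perp}\int_0^\infty\varphi\Big(\frac{c_0\chi(\zeta)}{f(z)u}\Big)du\,d\zeta\,dx'=c_0.$$
This proves (A.7).

**Step 4: the training error.** With probability at least $1-C\theta$, the input $X_1$ is at distance at least $\theta h$ from the boundary of its cell. Condition on such an $X_1$. Pairs anchored there with $t\le\sqrt h$ contribute at least $(\theta h)^\alpha/(\alpha Nh^d)$ to $S_T(X_1)$, and their labels are within $2\sqrt h$ of $Y_1$.

All other contributions have conditional mean at most $(C/\alpha)(1+N^{-1}h^{-d/2})$. The ratio of this mean to the lower bound is $C(Nh^d+h^{d/2})/(\theta h)^\alpha$, which tends to zero because $h^\alpha=N^{-o(1)}$. Let $\theta\to0$. ∎

**Proof of Corollary 4.3.** At $\alpha=\alpha_*$ we have $\kappa\asymp\alpha_*/L=o(\alpha_*^2)$, so $R\sim B\alpha_*^2$. An optimal sequence is therefore consistent, and Theorem 4.1 forces $\alpha\to0$. So Theorem 4.2 applies to it.

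Fix $\theta\in(0,1)$. If $\alpha\le(1-\theta)\alpha_*$ along a subsequence, then $\kappa\ge c\alpha_*L^{\theta-1}\gg\alpha_*^2$, because $\kappa$ decreases in $\alpha$. If $\alpha\ge(1+\theta)\alpha_*$ along a subsequence, the bias term is at least $(1+\theta)^2B\alpha_*^2$. Both contradict optimality. Hence $\alpha\sim\alpha_*$, and its risk is at least $(1-o(1))B\alpha_*^2$. ∎

### A.4 Proof of Theorem 4.4

**Part 1.** Necessity is Lemma A.4. Suppose $\alpha\to0$, and set $\Lambda=\min\{1/\alpha,L\}$ and $K=L^{8d}$. Partition $T$ into dyadic blocks. Assign a block to $G$ if $M(s)\ge K$, to $I$ if $M(s)\le1/K$, and to $F$ otherwise.

*The set $G$.* Outside $I$, the inequality $M_d>1/K$ forces every $s_j\ge N^{-d-1}$. The sum of $s^\alpha$ over dyadic $s\in[N^{-d-1},1]$ is at most $C\Lambda$. On the other hand, $G$ contains the region
$$2N^{-1/(2d)}<t_d\le\dots\le t_1\le1/(d+1),\tag{A.12}$$
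whose blocks have $M(s)\ge\sqrt N$. Integrating $\prod_{j\ge1}t_j^{\alpha-1}$ over this region gives at least $c\Lambda^d$. Therefore
$$w(G)\asymp\sum_{E_s\subset G}a_s\asymp\Lambda^d,\qquad w(G\cap\{t_1>\theta\})\le C\Lambda^{d-1}\log(2/\theta).\tag{A.13}$$
Taking $\delta=K^{-1/2}$ in (A.4) gives
$$\mathbb E\|\xi_G-\mathbb E\xi_G\|/w(G)\le C_AL^{-4}+C\Pr(f(X)>A).\tag{A.14}$$

*The set $F$.* Each of its blocks has $1/K<M_j<K$ for some $j$. Given the other coordinates, this leaves $O(\log L)$ choices of $s_j$. So $F$ has $O(L^{d-1}\log L)$ blocks. Each satisfies $\prod_ls_l\le M_j/N^j\le K/N$. Hence
$$\frac{w(F)}{w(G)}\le C\gamma,\qquad\gamma=(K/N)^\alpha(1+\alpha L)^d\,\frac{\log L}L.\tag{A.15}$$
Since $(K/N)^\alpha\le e^{-\alpha L/2}$ for large $N$, we have $\gamma\to0$.

*The set $I$.* Group its blocks by the first index $j$ with $M_j\le1/K$ and by the prefix $(s_1,\dots,s_{j-1})$. Each prefix coordinate is at least $N^{-d-1}$, so there are $O(L^{d-1})$ groups.

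Let $s_j$ be the largest $j$th coordinate in a group. All mixed points of that group lie within $Cs_j$ of one of at most $N^j$ parallelepipeds
$$\Big\{X_{i_0}+\sum_{1\le l<j}t_l(X_{i_l}-X_{i_0}):0\le t_l\le2s_l\Big\}.$$
Each such neighborhood is covered by $C\prod_{l<j}(s_l/s_j)$ balls of radius $Cs_j$. Their total volume is at most $CM_j\le C/K$. Thus
$$\operatorname{vol}\{S_I>0\}\le CL^{d-1}/K\le CL^{-4}.\tag{A.16}$$
Since $\Lambda\to\infty$, Lemma A.3 proves consistency.

**Part 2.** Almost surely the inputs are in general position. Discard all hyperplanes spanned by $d$ inputs. Every remaining $z$ in the hull lies in a simplex with vertex $X_i$, as one sees by extending the ray from $X_i$ through $z$ to a facet of the hull.

In any such simplex the other $d$ barycentric coordinates of $z$ are $O(|z-X_i|)$. As $z\to X_i$, its label tends to $Y_i$, and its weight diverges because $\alpha<1$. Simplices without vertex $X_i$ have bounded weight near $X_i$, since $X_i$ lies on none of their facet hyperplanes. So $g(z)\to Y_i$.

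**Part 3.** Let $\alpha_\circ=(\log L)/L$. We treat two ranges of $\alpha$.

*The range $\alpha\to0$ with $\alpha\ge\alpha_\circ/2$.* Here $\alpha L\to\infty$. The region (A.12) and the Dirichlet integral
$$w(T)=\frac{\Gamma(\alpha)^{d+1}}{(d+1)!\,\Gamma((d+1)\alpha)}$$
together show that $w(G)\sim\alpha^{-d}/d!$. Let $\psi=\mathbb E\xi_G/w(G)$, and let $\Omega_N$ be the set of points at distance at least $\alpha^3$ from $\partial\Omega$. By Lemma A.1 and (A.13), $|\psi|_1=f+o(1)$ uniformly on $\Omega_N$.

Fix $t_1\in(0,1/2)$. On the corresponding section of $G$, the measure $(d-1)!\,\alpha^{d-1}\prod_{j\ge2}t_j^{\alpha-1}dt_j$ has mass at most one. For each small $\theta>0$, the section eventually contains $\{2N^{-1/(2d)}<t_d\le\dots\le t_2\le\theta\}$, whose mass tends to one. So this measure converges weakly to a point mass at zero. By continuity of $r_t$ and the bound $|r_t|\le Ct_1$,
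$$\frac{\psi-\eta|\psi|_1}\alpha=\frac1{\alpha w(G)}\int_Gr_tw\,dt\longrightarrow d\,fb$$
pointwise in the interior, and boundedly. Thus $\eta_G=\psi/|\psi|_1$ satisfies $(\eta_G-\eta)/\alpha\to d\,b$, with a uniform bound on $\Omega_N$.

By (A.1) and (A.14)–(A.16),
$$\mathbb E\int_{\Omega_N}|g-\eta_G|_1\le C(\gamma+L^{-4}).$$
The right side is $o(\alpha)$ throughout this range. So $(g-\eta)/\alpha\to d\,b$ in measure, and Fatou's lemma gives
$$R\ge(1-o(1))\,d^2B\alpha^2.\tag{A.17}$$
If $\alpha=(1+\theta)\alpha_\circ$ with $\theta>0$ fixed, then $\gamma+L^{-4}=o(\alpha^2)$. Since $|g-\eta_G|^2\le|g-\eta_G|_1$ and $\operatorname{vol}(\Omega\setminus\Omega_N)=O(\alpha^3)$, we obtain
$$R\sim(1+\theta)^2d^2B\alpha_\circ^2.\tag{A.18}$$

*The range $\alpha\le(1-\theta)\alpha_\circ$.* Put $\kappa'=N^{-\alpha}/L\ge L^{\theta-2}$. Then $\gamma\le C\kappa'(\log L)^{d+1}$. Choose a dyadic $s_*$ with $Ns_*^d\asymp\kappa'$. Let $E$ be the union of the blocks with $s_1=s_*$ and $s_d\ge s_*N^{-1/(2d)}$.

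These blocks have $M(s)=Ns_*^d$. Since $s_*^{d\alpha}\asymp N^{-\alpha}$, the calculation behind (A.13) gives
$$w(E)\asymp\sum_{E_s\subset E}a_s\asymp N^{-\alpha}\Lambda^{d-1}.$$
Hence $\mu=w(E)/w(G)\ge c\kappa'$.

Fix $\delta$ so that tuples are retained with probability at least $1/2$. Draw $z$ uniformly from $\Omega$, independently of the sample, and let $U=S'_E(z)/w(G)$. Then
$$\mathbb EU\ge\mu/2,\qquad\mathbb EU^2\le C\mu^2/\kappa',\qquad\Pr(U>0)\le C_1\kappa'.$$
The second bound uses Lemma A.2 and $f_t\le C$. The third holds because $U>0$ requires an input within $Cs_*$ of $z$. It follows that $\mathbb E[U;\,U\ge\mu/(4C_1\kappa')]\ge\mu/4$, and Cauchy–Schwarz gives $\Pr(U\ge c)\ge c\kappa'$.

Each of the following events has probability $o(\kappa')$:

- Two inputs lie within $Cs_*$ of $z$, which has probability $O(\kappa'^2)$.
- $S_I(z)>0$, by (A.16).
- $S_G(z)>Cw(G)$ for a large constant $C$, by $f_t\le C$ and (A.14).
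- $S_F(z)>(\log L)^{d+2}w(G)$, by (A.15) and Markov's inequality.

Outside these events, all tuples contributing to $U$ have the same anchor, and $S_T\le2(\log L)^{d+2}w(G)$. If also $U\ge c$, that anchor has weight $W_i\ge c(\log L)^{-d-2}$, because $t_0\ge1/(d+1)$. By (A.2),
$$R\ge cL^{\theta-2}(\log L)^{-2d-4}\gg\alpha_\circ^2.\tag{A.19}$$

*Combining the ranges.* Letting $\theta\to0$ in (A.18) gives $\inf_\alpha R\le(1+o(1))d^2B\alpha_\circ^2$. An optimal sequence therefore has $\alpha\to0$ by Part 1, and $\liminf\alpha/\alpha_\circ\ge1$ by (A.19). Then (A.17) forces $\alpha\sim\alpha_\circ$ and $R\sim d^2B\alpha_\circ^2$. ∎
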